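# The Possibilistic Bernstein–von Mises Theorem in Growing Dimension: Optimal Rate and Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hieu, Houssineau, Chada and Delande showed that, in fixed dimension, the posterior possibility function is approximately Gaussian. We let the dimension $d$ grow up to a small multiple of the sample size $n$. The uniform error is then of order at most $n^{-1/2}+(d/n)^{3/2}$, plus a term for the prior and the posterior credibility of distant parameters. The log-likelihood need not be concave. It must have non-degenerate information and three derivatives whose directional envelopes have exponential-type tails.

Logistic regression with a flat prior shows that the result is sharp. For Gaussian design, no Gaussian possibility function attains a better rate. For any design of rank proportional to $n$, every Gaussian approximation fails. For Gaussian design with $d/n$ tending to a positive limit below the existence threshold of the MLE, we determine the asymptotic error of the approximation and show that linear marginals of dimension $o(n)$, chosen in advance, remain Gaussian.

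## 1. Overview & Contributions

**Possibilistic Inference:** When the uncertainty about a parameter is epistemic, it can be described by a possibility function, which is normalised by its supremum. Hieu et al. [1], following [2], gave a Bernstein–von Mises (BvM) theorem for the resulting posterior. It is stated for fixed $d$, without an error bound. Its Gaussian has the observed information as precision and is centred at a one-step update of the true parameter.

**The Role of Dimension:** A probabilistic posterior puts its mass about $\sqrt d$ standard deviations from the mode. A Gaussian possibility function is already negligible a few standard deviations from its mode, whatever $d$ is. This suggests that the possibilistic theorem should tolerate much larger dimensions.

**Contributions:** We prove the following.

1. A finite-sample BvM theorem with uniform error $n^{-1/2}+(d/n)^{3/2}$, up to prior and separation terms, for smooth models with light-tailed derivatives (Theorem 1). It reaches $d=o(n)$ with no logarithmic loss.
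2. Lower bounds in logistic regression with a flat prior (Theorem 4). The rate and the condition $d=o(n)$ are optimal. The centre used in [1] already fails when $d$ is of order $\sqrt n$.
3. The asymptotic error at the critical dimension $d\asymp n$, and a BvM theorem for marginals there, in Gaussian-design logistic regression where the MLE exists (Theorem 5).

**Related Work:** For fixed $d$, uniform limits of likelihood ratios go back to Ibragimov and Has'minskii [3]. Martin and Williams [4] prove a fixed-dimensional possibilistic BvM theorem for a different object, the calibrated contour of an inferential model. For probabilistic posteriors in total variation, Spokoiny [5] requires $d^3\ll n$, and Katsevich [6] requires $d^2\ll n$ in generalised linear and multinomial models. Taylor expansions controlled by a third-derivative norm are used in [6, 7].

Our uniform Hessian bound should be compared with Mei, Bai and Montanari [8], who treat non-convex losses under different assumptions when $n\gtrsim d\log d$. For logistic regression, logarithm-free bounds appear in Chardon, Lerasle and Mourtada [9].

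We borrow three techniques. The control of partial sums follows Adamczak et al. [10], who treat linear forms. The argument with complex zeros is in the tradition of Cramér's decomposition theorem and of Lee and Yang. The leave-one-out method comes from El Karoui et al. [11] and Sur and Candès [12]. The latter also obtain the bias of the MLE and the law of profile likelihood ratios for finitely many null coefficients when $d\asymp n$.

## 2. Inference with OPMs

**Definition (Possibility Function):** A possibility function on $\mathbb R^d$ is a map $g:\mathbb R^d\to[0,1]$ with supremum one. Its outer probability measure (OPM) is $\bar P_g(E)=\sup_E g$. Since
$$\sup_{E}|\bar P_g(E)-\bar P_h(E)|=\|g-h\|_\infty,$$
the uniform norm plays the part of total variation.

**Definition (Posterior):** Let $X,X_1,\dots,X_n$ be i.i.d. Put $\ell(\theta,x)=\log p_X(x|\theta)$ and $\ell_n(\theta)=\sum_i\ell(\theta,X_i)$. Given a prior possibility function $f$ on $\Theta\subset\mathbb R^d$, the posterior is
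$$f_n(\theta)=\frac{e^{\ell_n(\theta)}f(\theta)}{\sup_{\varphi\in\Theta}e^{\ell_n(\varphi)}f(\varphi)},$$
extended by zero outside $\Theta$. As in [1], the denominator is assumed finite. For a matrix $A$, the marginal of $A\boldsymbol\theta$ is $f_n^A(x)=\sup\{f_n(\theta):A\theta=x\}$.

## 3. Important Notations

Let $B\subset\Theta$ be the closed ball of radius $r$ about the true parameter $\theta^*$.

| Notation | Formula |
|---|---|
| Gaussian possibility function | $\overline{\mathrm N}(\mu,\Lambda)(\theta)=\exp(-\frac12(\theta-\mu)^\top\Lambda(\theta-\mu))$ |
| Gaussian class | $\mathcal G=\{e^{-q}: q\ge0 \text{ a polynomial of degree at most }2\}$ |
| Best Gaussian error | $D_n^*=\inf_{g\in\mathcal G}\lVert f_n-g\rVert_\infty$ |
| Rate | $s=d+n^{2/3}$, $\ \varepsilon_n=(s/n)^{3/2}\asymp n^{-1/2}+(d/n)^{3/2}$ |
| Envelopes, $k=2,3$ | $M_k(x;u_1,\dots,u_k)=\sup_{\theta\in B}\lvert\nabla^k\ell(\theta,x)[u_1,\dots,u_k]\rvert$ |
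| Prior modulus | $\omega_n=\sup\{\lvert\log f(\theta)-\log f(\theta')\rvert:\theta,\theta'\in B,\ \lvert\theta-\theta'\rvert\le n^{-1/2}\}$ |

A variable $V\ge 0$ is *$K$-light* if $\mathbb E e^{V/K}\le2$. The positive constants $c,C$ may change from line to line and never depend on $n$ or $d$. We write "w.h.p." for "with probability tending to one".

## 4. The Possibilistic Posterior in Growing Dimension

**Theorem 1 (Bernstein–von Mises).** Assume that, for some $K\ge1$:

1. $\ell(\cdot,x)$ is $C^3$ near $B$, $\ \mathbb E\nabla\ell(\theta^*,X)=0$ and $-\mathbb E\nabla^2\ell(\theta^*,X)\succeq K^{-1}I$.
2. For all unit vectors $u,v,w$, the variables $|u^\top\nabla\ell(\theta^*,X)|$, $M_2(X;u,v)$ and $M_3(X;u,v,w)^{2/3}$ are $K$-light.
3. The prior $f$ is positive on $B$.

There are $r_0\in(0,r]$, $c$ and $C$, depending only on $K$ and $r$, with the following property. Let $B_0$ be the closed ball of radius $r_0$ about $\theta^*$, and let $\rho_n=\sup_{\theta\notin B_0}f_n(\theta)$. If $s\le cn$, then with probability at least $1-Ce^{-s}$ the function $\ell_n$ has a unique maximiser $\hat\theta$ in $B_0$. On the same event, with $\mathcal J_n=-\nabla^2\ell_n(\hat\theta)$,
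$$\rho_n-e^{-cn}\ \le\ \big\|f_n-\overline{\mathrm N}(\hat\theta,\mathcal J_n)\big\|_\infty\ \le\ \rho_n+C(\varepsilon_n+\omega_n).$$

⟶ If $d=o(n)$ and $\omega_n\to0$, the approximation holds uniformly exactly when $\rho_n\to0$. This separation condition takes the place of consistency of the MLE in [1]. If $\log f$ is $L$-Lipschitz on $B$, then $\omega_n\le L/\sqrt n$.

**Proposition 2 (Separation).** In Theorem 1, suppose also that $\Theta$ is convex and that one of the following holds:

1. $\ell(\cdot,x)$ is concave.
2. $\Theta$ lies within distance $K$ of $\theta^*$, $\ell(\cdot,x)$ is $C^1$ on $\Theta$, $\sup_{\theta\in\Theta}|u^\top\nabla\ell(\theta,X)|$ is $K$-light for every unit $u$, and $\mathbb E[\ell(\theta^*,X)-\ell(\theta,X)]\ge|\theta-\theta^*|^2/K$ on $\Theta$.

Then, after adjusting $c$ and $C$, the conclusion of Theorem 1 also includes that $\hat\theta$ is the MLE and that $\rho_n\le e^{-cn}/f(\theta^*)$.

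**Example (Regression):** Take covariates $z\sim\mathrm N(0,I_d)$ and a log-likelihood that depends on $\theta$ through $z^\top\theta$, with three bounded derivatives in that argument. Then $M_k\le C\prod_j|z^\top u_j|$, and condition 2 of Theorem 1 holds. Logistic regression with bounded $|\theta^*|$ is a concave example. Linear regression with Student errors, on a ball of fixed radius, is a non-concave one.

The centre used in [1] is $\tilde\theta=\theta^*+\mathcal J_n^{-1}\nabla\ell_n(\theta^*)$.

**Corollary 3 (One-Step Centre).** Under the conditions of Theorem 1, with $K,r$ fixed, $s\le cn$ and $n\to\infty$,
$$\|f_n-\overline{\mathrm N}(\tilde\theta,\mathcal J_n)\|_\infty\le\rho_n+C\omega_n+O_P(d\varepsilon_n).$$
The last term is $O_P(d/\sqrt n)$ when $d\le n^{2/3}$.

**Remark (Fixed Dimension):** For a fixed model, condition 2 can be weakened to $\mathbb E|\nabla\ell(\theta^*,X)|^2<\infty$ and $\mathbb E\sup_B\|\nabla^k\ell(\cdot,X)\|<\infty$ for $k=2,3$. Theorem 1 and Corollary 3 then hold w.h.p., with constants depending on the model. For a prior that is continuous and positive on $B$ we have $\omega_n\to0$. This gives the approximation of [1], uniformly in $\theta$, as soon as $\rho_n\to0$.

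## 5. Optimality of the Rate and of the Dimension

In this section and the next, $\Theta=\mathbb R^d$ and $f\equiv1$. The observations are $(z_i,y_i)\in\mathbb R^d\times\{0,1\}$, and up to an additive constant
$$\ell_n(\theta)=\sum_i\big[y_iz_i^\top\theta-\psi(z_i^\top\theta)\big],\qquad\psi(t)=\log(1+e^t).$$
The design matrix $Z$ has rows $z_i^\top$. *Gaussian design* means that $z_i\sim\mathrm N(0,I_d)$, that $\mathbb P(y_i=1|z_i)=\psi'(z_i^\top\theta^*)$, and that $|\theta^*|=\gamma>0$ is fixed.

**Theorem 4 (Lower Bounds).**

1. For Gaussian design there is $c=c(\gamma)>0$ such that $D_n^*\ge c\,\varepsilon_n$ w.h.p. whenever $d\le cn$.
2. For each $\kappa>0$ there is $c(\kappa)>0$ such that $D_n^*\ge c(\kappa)$ for all $n,d$, all designs of rank at least $\kappa n$, and all responses.
3. For Gaussian design with $d\to\infty$ and $d\le n^{2/3}$, w.h.p.
$$\|f_n-\overline{\mathrm N}(\tilde\theta,\mathcal J_n)\|_\infty\ge1-e^{-cd^2/n}.$$

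⟶ With Theorem 1, this shows that for Gaussian design **$D_n^*\to0$ in probability if and only if $d/n\to0$**, and that $D_n^*\asymp n^{-1/2}+(d/n)^{3/2}$ w.h.p. in that case. Theorem 1 is therefore optimal over its class of models. Particular models can do better: the Gaussian location model with a flat prior is exact in every dimension.

## 6. Behaviour at the Critical Dimension

We use one result of Sur and Candès [12, Theorems 1 and 2]. For Gaussian design there is an existence threshold $\kappa_\gamma\in(0,1/2]$. If $d/n\to\kappa\in(0,\kappa_\gamma)$, then w.h.p. the MLE exists and $|\hat\theta|\le R$ for a constant $R$. (Their Theorem 2 gives convergence of $|\hat\theta|$ when the coordinates of $\theta^*$ are equal, and rotation invariance gives the general case.)

Put $b(\eta,t)=\psi(\eta+t)-\psi(\eta)-t\psi'(\eta)$. For $\lambda>0$ define
$$\Psi(\lambda)=\sup\ e^{-\sum_jt_j^2/(2\lambda)}\,\Big|e^{-\sum_jb(\eta_j,t_j)}-e^{-\frac12\sum_j\psi''(\eta_j)t_j^2}\Big|,$$
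where the supremum is over all finite lists of pairs $(\eta_j,t_j)\in\mathbb R^2$.

**Theorem 5 (Critical Dimension).** Consider Gaussian design with $d/n\to\kappa\in(0,\kappa_\gamma)$. Then $\lambda_n=\operatorname{tr}\mathcal J_n^{-1}$ lies w.h.p. in a fixed compact subset of $(0,\infty)$, and:

1. In probability,
$$\|f_n-\overline{\mathrm N}(\hat\theta,\mathcal J_n)\|_\infty-\Psi(\lambda_n)\to0.$$
2. For any sequence of deterministic $k\times d$ matrices $A$ of rank $k$, w.h.p.
$$\big\|f_n^A-\overline{\mathrm N}\big(A\hat\theta,(A\mathcal J_n^{-1}A^\top)^{-1}\big)\big\|_\infty\le C\sqrt{(k+\log n)/n}.$$

The function $\Psi$ is positive, continuous and non-decreasing. It satisfies $\Psi(\lambda)\sim\lambda^{3/2}/(12e^{3/2})$ as $\lambda\to0$, and $\Psi(\lambda)\to1$ as $\lambda\to\infty$.

⟶ The error comes from directions that move a few fitted values by an amount of order one. Those observations contribute their exact loss $b$, and the others contribute a quadratic. A subspace of dimension $o(n)$ chosen in advance does not see these directions.

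## Appendix A. Proofs for Section 4

Write $J=\mathcal J_n$ and $\delta=\hat\theta-\theta^*$, and set
$$F(u)=\ell_n(\hat\theta)-\ell_n(\hat\theta+u),\qquad Q(u)=\tfrac12u^\top Ju.$$

We use Bernstein's inequality [13]: a centred sum of $n$ i.i.d. variables with $K$-light absolute values exceeds $CK(\sqrt{nx}+x)$ in modulus with probability at most $2e^{-x}$. The unit sphere has a $\beta$-net with at most $(1+2/\beta)^d$ points.

**Lemma A.1 (Partial Sums).** Let $k\le3$ and $\alpha\in[2/3,1]$. Let $V(x;u_1,\dots,u_k)\in[0,\infty)$ be subadditive and absolutely homogeneous of degree $\alpha$ in each $u_j$. Suppose that $V(X;u)$ is $K$-light for every tuple $u$ of unit vectors. With probability at least $1-e^{-s}$, for all such $u$ and all non-empty $S\subset\{1,\dots,n\}$,
$$\sum_{i\in S}V(X_i;u)\le C\big(s+|S|\log(en/|S|)\big).\tag{1}$$
On the same event, $\sum_iV(X_i;u)^p\le Cs^p$ for $p\in\{3/2,2\}$.

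*Proof.* Take a $1/15$-net of the sphere, which gives at most $31^{3d}$ tuples. For one tuple and one set $S$ of size $m$, Markov's inequality gives $\mathbb P(\sum_SV>Kt)\le2^me^{-t}$. Choose
$$t=s+3d\log31+m\log(en/m)+m\log4.$$
A union bound over tuples, sets and $m$ proves (1) on the net, with failure probability at most $e^{-s}$.

Fix $S$, and let $\Sigma$ be the supremum of the left side of (1) over unit tuples. Expanding in a basis shows that $\Sigma<\infty$. Replacing the arguments one at a time by net points shows that $\Sigma$ exceeds the maximum over the net by at most $3\cdot15^{-2/3}\Sigma\le\Sigma/2$. This proves (1).

By (1), the $m$-th largest of the $V(X_i;u)$ is at most $C(s/m+\log(en/m))$. Summing $p$-th powers gives $C(s^p+n)$, and $n\le s^{3/2}$. ∎

**Lemma A.2 (Derivatives).** Under conditions 1 and 2, there are $r_0$ and $c$ such that, if $s\le cn$, then with probability at least $1-Ce^{-s}$, for all $\theta\in B_0$,
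$$|\nabla\ell_n(\theta^*)|\le C\sqrt{ns},\qquad\frac n{2K}I\preceq-\nabla^2\ell_n(\theta)\preceq CnI,\qquad\|\nabla^3\ell_n(\theta)\|\le Cs^{3/2}.$$

*Proof.* Bernstein's inequality on a $1/4$-net gives the first bound. It also gives
$$\|\nabla^2\ell_n(\theta^*)-n\mathbb E\nabla^2\ell(\theta^*,X)\|\le C\sqrt{ns}\le n/(4K)$$
for small $c$. Lemma A.1, applied to $M_2$ and $M_3^{2/3}$, gives the upper Hessian bound and the third bound.

Integrating the third bound would not give the lower Hessian bound when $d$ is close to $n$, so we split the sample. Let $\theta=\theta^*+tw$ with $|w|=1$ and $0\le t\le r_0$, and let $|u|=1$. Then
$$\big|(\nabla^2\ell(\theta,X_i)-\nabla^2\ell(\theta^*,X_i))[u,u]\big|\le\min\{2M_2(X_i;u,u),\ r_0M_3(X_i;u,u,w)\}.$$

By (1), $\sum_iM_3(X_i;u,u,w)^{2/3}\le C_1n$. Hence, for $a\in(0,1)$, the set $S$ of indices with $M_3^{2/3}>C_1/a$ has at most $an$ elements. Use the first term of the minimum on $S$ and the second term off $S$. Since (1) holds for all sets and directions at once,
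$$\sup_{\theta\in B_0}\|\nabla^2\ell_n(\theta)-\nabla^2\ell_n(\theta^*)\|\le C\big(s+an\log(e/a)\big)+nr_0(C_1/a)^{3/2}.$$
Choose $a$, then $r_0$, then $c$, so that the right side is at most $n/(4K)$. ∎

In the setting of the Remark, the same three bounds hold w.h.p. Chebyshev's inequality gives the first. The law of large numbers controls $\nabla^2\ell_n(\theta^*)$ and gives $\sup_B\|\nabla^3\ell_n\|\le Cn$, and the Hessian bounds follow for small $r_0$. The next two proofs use only these bounds and the second moment of the score, so they also prove the Remark.

**Proof of Theorem 1.** Work on the event of Lemma A.2. By strict concavity, $\ell_n$ has a unique maximiser $\hat\theta$ in $B_0$. From
$$0\le\ell_n(\hat\theta)-\ell_n(\theta^*)\le|\nabla\ell_n(\theta^*)||\delta|-n|\delta|^2/(4K)$$
we obtain, for small $c$,
$$|\delta|\le4K|\nabla\ell_n(\theta^*)|/n\le C\sqrt{s/n}\le r_0/2.\tag{2}$$
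Thus $\nabla\ell_n(\hat\theta)=0$, and the Gaussian is at most $e^{-cn}$ outside $B_0$. This proves the lower bound. It also shows that the error outside $B_0$ is at most $\rho_n+C\varepsilon_n$.

The upper bound is trivial if $\rho_n=1$ or $\omega_n>1$, so assume otherwise. The normalising supremum may then be taken over $B_0$. For $\hat\theta+u\in B_0$ put $\tau=\sqrt n|u|$ and $g(u)=\log f(\hat\theta+u)-\log f(\hat\theta)$. Then
$$\min(F,Q)\ge\frac{\tau^2}{4K},\qquad|F-Q|\le C\varepsilon_n\tau^3,\qquad|g|\le\omega_n(1+\tau).$$
The last bound follows by dividing the segment into steps of length at most $n^{-1/2}$. Hence $h=e^{g-F}$ satisfies
$$|h-e^{-Q}|\le\big(C\varepsilon_n\tau^3+\omega_n(1+\tau)\big)e^{1+\tau-\tau^2/(4K)}\le C(\varepsilon_n+\omega_n).$$
Since $h(0)=1$, we have $1\le\sup h\le1+C(\varepsilon_n+\omega_n)$. On $B_0$ the posterior equals $h/\sup h$, which differs from $h$ by at most $\sup h-1$. ∎

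**Proof of Corollary 3.** Put $W=\nabla\ell_n(\theta^*)-J\delta$, so that $\tilde\theta-\hat\theta=J^{-1}W$. Taylor's formula at $\hat\theta$ gives $|W|\le Cs^{3/2}|\delta|^2$. By (2) and $\mathbb E|\nabla\ell_n(\theta^*)|^2\le Cnd$, we have $|\delta|^2=O_P(d/n)$. Therefore
$$|J^{1/2}(\tilde\theta-\hat\theta)|\le C|W|/\sqrt n=O_P(d\varepsilon_n).$$
The claim follows because $x\mapsto e^{-|x|^2/2}$ is $1$-Lipschitz. ∎

**Proof of Proposition 2.** Since $f\le1$, it suffices to show that $\ell_n(\theta)-\ell_n(\theta^*)\le-cn$ on $\Theta\setminus B_0$.

In case 1, Lemma A.2 bounds this difference on $\partial B_0$ by $Cr_0\sqrt{ns}-nr_0^2/(4K)\le-cn$. Concavity extends the bound outwards.

In case 2, apply Lemma A.1 to $\sup_\Theta|u^\top\nabla\ell|$. It shows that $\ell_n$ is $C_2n$-Lipschitz on $\Theta$. Take a net of $\Theta\setminus B_0$ of mesh $r_0^2/(4KC_2)$, with at most $e^{Cd}$ points. At each point, $|\ell(\theta,X)-\ell(\theta^*,X)|$ is $K^2$-light. Bernstein's inequality gives $\ell_n(\theta)-\ell_n(\theta^*)\le-nr_0^2/(2K)$ there, except with probability $2e^{-c'n}$. For small $c$, a union bound and the Lipschitz property complete the proof. ∎

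## Appendix B. Proof of Theorem 4

Put $\hat\eta_i=z_i^\top\hat\theta$, $\eta_i^*=z_i^\top\theta^*$ and $w_i=\psi''(\hat\eta_i)$. The first four derivatives of $\psi$ are bounded by one, and $t\psi'''(t)<0$ for $t\ne0$. The score equation gives
$$f_n(\hat\theta+u)=e^{-F(u)},\qquad F(u)=\sum_ib(\hat\eta_i,z_i^\top u).\tag{3}$$

In parts 1 and 3, Appendix A applies. In particular, Lemma A.1 gives w.h.p., for all unit $v$,
$$\sum_i(z_i^\top v)^2\le Cn,\qquad\sum_i|z_i^\top v|^3\le Cs^{3/2},\qquad\sum_i(z_i^\top v)^4\le Cs^2.$$
By (2), also $\sum_i(z_i^\top\delta)^2\le Cs$.

**Part 1.** We first find, w.h.p., a unit vector $v$ such that $T(v)=\sum_j\psi'''(\hat\eta_j)(z_j^\top v)^3$ satisfies $|T(v)|\ge cs^{3/2}$. Let $L$ be a large constant.

*Suppose that $d\ge Ln^{2/3}$.* A fixed positive fraction of the $\eta_i^*$ lie in $[2,3]$. Since $\sum_i(z_i^\top\delta)^2\le Cs$ and $s/n$ is small, some $\hat\eta_i$ lies in $[1,4]$. Moreover, w.h.p., for every $i$,
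$$|z_i|^2\ge d/2,\qquad\sum_{j\ne i}|z_j^\top z_i|^3/|z_i|^3\le2n.$$
For the second bound, condition on $z_i$. The summands are then i.i.d. with mean below $1.6$, and a fourth-moment bound gives failure probability $O(n^{-2})$. With $v=z_i/|z_i|$ we get $|T(v)|\ge c_1d^{3/2}-2n$ for an absolute constant $c_1$. This suffices when $L$ is large.

*Suppose that $d<Ln^{2/3}$.* Take $v=\theta^*/\gamma$. By Cauchy–Schwarz, replacing $\hat\eta_j$ by $\eta_j^*$ changes $T(v)$ by $O_P(\sqrt{sn})=o_P(n)$. Thus $T(v)/n\to\mathbb E[\psi'''(\gamma G)G^3]<0$, where $G$ is standard normal. In this case $n\asymp s^{3/2}$.

Now let $\phi(t)=F(tv/\sqrt n)$. On $[0,3]$ we have $0\le\phi\le C_3$ and $|\phi''''|\le C(s/n)^2$. Also $|\phi'''(0)|\ge c\varepsilon_n$. The third difference
$$\Delta^3\phi=\phi(3)-3\phi(2)+3\phi(1)-\phi(0)$$
equals $\phi'''$ at some point of $[0,3]$. Hence $|\Delta^3\phi|\ge c\varepsilon_n$ when $s/n$ is small.

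Suppose that $e^{-q}\in\mathcal G$ and $D=\|f_n-e^{-q}\|_\infty\le e^{-C_3}/2$. At the four points involved, $q$ and $\phi$ differ by at most $2e^{C_3}D$. The third difference of a quadratic vanishes, so $c\varepsilon_n\le16e^{C_3}D$.

**Part 2.** Restricting to the row space of $Z$, we may assume that $Z$ has full column rank $d\ge\kappa n$.

If the MLE does not exist, there is $v\ne0$ with $(2y_i-1)z_i^\top v\ge0$ for all $i$. At least one inequality is strict. Along every line in direction $v$, the function $f_n$ is non-decreasing and tends to zero at $-\infty$. Such a line can be chosen through a point where $f_n$ is arbitrarily close to one. A member of $\mathcal G$ has the same limit at both ends of a line, so $D_n^*\ge1/2$.

Suppose that the MLE exists, and let $h_i=z_i^\top J^{-1}z_i$. Since $\sum_iw_ih_i=d$, some $i$ has $w_ih_i\ge\kappa$. Set $u=J^{-1}z_i/\sqrt{h_i}$. Take independent Bernoulli variables $Y_j$ with means $\psi'(\hat\eta_j)$, and put
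$$U=\sum_j(Y_j-\mathbb EY_j)z_j^\top u,\qquad\Phi(\zeta)=\mathbb Ee^{\zeta U}\quad(\zeta\in\mathbb C).$$
The variable $U$ has mean zero and variance $u^\top Ju=1$. By (3), $f_n(\hat\theta+tu)=1/\Phi(t)$ for real $t$.

The $i$-th factor of $\Phi$ vanishes at $\zeta_0=(\pi\sqrt{-1}-\hat\eta_i)/\sqrt{h_i}$. Since $w_i\le e^{-|\hat\eta_i|}$,
$$|\zeta_0|^2\le(\pi^2+\hat\eta_i^2)w_i/\kappa\le C/\kappa.$$

If the claim were false, there would be a sequence of instances and of non-negative quadratics $q$ with $\sup_{t\in\mathbb R}|1/\Phi(t)-e^{-q(t)}|\to0$. The function $1/\Phi$ equals one at zero and vanishes at infinity, so $q$ is eventually non-constant. Write $q(t)=q_0+(t-\mu)^2/(2\sigma^2)$ with $q_0\ge0$ and $\sigma>0$. As $q(0)\to0$, both $q_0$ and $\mu/\sigma$ tend to zero. Therefore $\Phi(\sigma t)\to e^{t^2/2}$ for each real $t$.

For $|\operatorname{Re}\zeta|\le a$ we have $|\Phi(\sigma\zeta)|\le\Phi(\sigma a)+\Phi(-\sigma a)$. By Vitali's theorem, $\Phi(\sigma\zeta)\to e^{\zeta^2/2}$ locally uniformly on $\mathbb C$. Second derivatives at zero give $\sigma\to1$. The zeros $\zeta_0/\sigma$ thus stay bounded, which is impossible because the limit has no zeros.

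**Part 3.** Let $W$ be as in the proof of Corollary 3. Taylor's formula gives $W=-\frac12\sum_i\psi'''(\bar\eta_i)(z_i^\top\delta)^2z_i$, with $\bar\eta_i$ between $\eta_i^*$ and $\hat\eta_i$. Hence
$$W^\top\theta^*\ge\tfrac12\sum_i|\eta_i^*\psi'''(\eta_i^*)|(z_i^\top\delta)^2-\max_i|\eta_i^*|\sum_i|z_i^\top\delta|^3.$$
We have $\mathbb E[|\eta_1^*\psi'''(\eta_1^*)|z_1z_1^\top]\succeq cI$. Bernstein's inequality on a net therefore makes the first term at least $cn|\delta|^2$ w.h.p. The second is $O_P(\sqrt{\log n}\,n|\delta|^3)$, which is negligible because $|\delta|\le Cn^{-1/6}$.

Given $(\eta_i^*,y_i)_i$, the part of $\nabla\ell_n(\theta^*)$ orthogonal to $\theta^*$ is centred Gaussian with covariance $\sum_i(y_i-\psi'(\eta_i^*))^2I_{d-1}$. Thus, w.h.p.,
$$|\delta|\ge|\nabla\ell_n(\theta^*)|/(Cn)\ge c\sqrt{d/n}.$$
It follows that $|W|\ge cd$ and $W^\top J^{-1}W\ge cd^2/n$. At the point $\hat\theta$ the posterior equals one, while $\overline{\mathrm N}(\tilde\theta,J)$ is at most $e^{-cd^2/n}$. ∎

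## Appendix C. Proof of Theorem 5

Write $\lambda=\lambda_n$, $\xi=\sqrt{(\log n)/n}$ and $\xi_k=\sqrt{(k+\log n)/n}$. An invertible change of coordinates in $\mathbb R^k$ lets us assume that $A$ has orthonormal rows. All bounds below hold w.h.p.

**Step 1: Curvature.** The singular values of an $m\times d$ standard Gaussian matrix, $m\ge d$, lie within $\sqrt d+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [14]. Hence $\|Z\|\le3\sqrt n$. By a union bound, for a small $a=a(\kappa)>0$, every submatrix with at least $(1-2a)n$ rows has least singular value at least $c\sqrt n$.

If $|\theta|\le R+1$, at most $an$ indices have $|z_i^\top\theta|>3(R+1)/\sqrt a$. Therefore, for all such $\theta$ and all $|S|\le an$,
$$cnI\preceq H^S(\theta):=\sum_{j\notin S}\psi''(z_j^\top\theta)z_jz_j^\top\preceq CnI.\tag{4}$$
Consequently $c\le\lambda\le C$. Since $F$ increases along rays,
$$\min\{F(u),Q(u)\}\ge cn\min(|u|^2,1)\quad\text{for all }u.\tag{5}$$

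Let $|S|\le m$ with $m$ fixed. Let $\hat\theta^S$ and $J^S$ be the MLE and observed information computed without the observations in $S$. Set them to $0$ and $I$ if that MLE fails to exist or to be unique. The score of the reduced sample at $\hat\theta$ has norm at most $3m\sqrt n$. By (4), the reduced MLE exists and $|\hat\theta^S-\hat\theta|\le Cm/\sqrt n$. Thus, for $\theta$ on the segment joining them,
$$\sum_j\big(\psi''(z_j^\top\theta)-\psi''(z_j^\top\hat\theta^S)\big)^2\le Cm^2.\tag{6}$$
It follows that $J-J^S$ has nuclear norm at most $Cmn^{3/2}$. By (4), $\lambda^S:=\operatorname{tr}(J^S)^{-1}$ satisfies $|\lambda^S-\lambda|\le Cm/\sqrt n$.

**Step 2: Leverages.** Use the superscript $i$ for $S=\{i\}$, and put $v_i=(J^i)^{-1}z_i$. The vector $z_i$ is independent of $J^i$ and of the other $z_j$. Conditional Gaussian and chi-square tail bounds, a union bound and Step 1 give, simultaneously for all $i\ne j$,
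$$|z_j^\top v_i|\le C\xi,\qquad|z_i^\top v_i-\lambda|\le C\xi,\qquad|Av_i|\le C\xi_k/\sqrt n.\tag{7}$$

Let $H=\sum_{j\ne i}w_j'z_jz_j^\top$ be either $H^i(\hat\theta)$ or the average of $H^i$ over the segment from $\hat\theta^i$ to $\hat\theta$. Then
$$H^{-1}z_i-v_i=H^{-1}\sum_{j\ne i}\big(\psi''(z_j^\top\hat\theta^i)-w_j'\big)(z_j^\top v_i)z_j.$$
By (4), (6), (7) and $\|Z\|\le3\sqrt n$, this has norm at most $C\xi/\sqrt n$. So (7) also holds with $H^{-1}z_i$ in place of $v_i$.

For the first choice of $H$, the Sherman–Morrison formula gives $J^{-1}z_i=H^{-1}z_i/(1+w_iz_i^\top H^{-1}z_i)$. With $\Gamma=ZJ^{-1}Z^\top$ we obtain, uniformly in $i\ne j$,
$$\Gamma_{ii}=\frac1{\lambda^{-1}+w_i}+O(\xi),\qquad\Gamma_{ij}=O(\xi),\qquad|AJ^{-1}z_i|\le C\xi_k/\sqrt n.\tag{8}$$
For the second choice, the score equations give $H(\hat\theta-\hat\theta^i)=(y_i-\psi'(\hat\eta_i))z_i$. Hence
$$\hat\eta_i+\lambda\psi'(\hat\eta_i)=z_i^\top\hat\theta^i+\lambda y_i+O(\xi).\tag{9}$$

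**Step 3: The fitted values are dense.** We show that, for fixed $\eta\in\mathbb R$, $\beta>0$ and $N$, w.h.p. at least $N$ of the $\hat\eta_i$ lie within $2\beta$ of $\eta$.

The part of $\nabla\ell_n(0)$ orthogonal to $\theta^*$ has law $\mathrm N(0,\frac n4I_{d-1})$. Since $|\nabla\ell_n(0)|\le Cn|\hat\theta|$, we have $|\hat\theta|\ge c$.

Take $S=\{1,\dots,m\}$. For $i\in S$, the vector $\hat\theta^i-\hat\theta^S$ is independent of $z_i$ and has norm $o_P(1)$. So $z_i^\top\hat\theta^i=z_i^\top\hat\theta^S+o_P(1)$. Given the observations outside $S$, the events
$$E_i=\{y_i=0,\ |z_i^\top\hat\theta^S-\eta-\lambda^S\psi'(\eta)|\le\beta\},\qquad i\in S,$$
are independent.

On the event $\{c\le|\hat\theta^S|\le R+1,\ \lambda^S\le C\}$, their conditional probabilities are at least some $p>0$ that does not depend on $m$. Indeed, the constraint on $z_i$ has probability bounded below. This remains true after intersecting with $\{|\eta_i^*|\le L\}$ for large $L$. On that intersection, $\mathbb P(y_i=0|z_i)\ge1-\psi'(L)$.

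The map $t\mapsto t+\lambda\psi'(t)$ has slope at least one. By (9), $|\hat\eta_i-\eta|\le\beta+o_P(1)$ on $E_i$. Letting $n\to\infty$ and then $m\to\infty$ proves the claim.

**Step 4: Properties of $\Psi$.** Positivity and monotonicity follow from the definition. For each list, the expression defining $\Psi$ is $1$-Lipschitz in $\log\lambda$. Thus $\Psi$ is continuous, and on a compact subset of $(0,\infty)$ it is uniformly approximated by a maximum over finitely many lists.

We have $\max|\psi'''|=1/(6\sqrt3)$ and $\sum|t_j|^3\le(\sum t_j^2)^{3/2}$. Taylor's formula therefore gives
$$\Psi(\lambda)\le\frac{\lambda^{3/2}}{36\sqrt3}\sup_{x\ge0}x^3e^{-x^2/2}=\frac{\lambda^{3/2}}{12e^{3/2}}.$$
As $\lambda\to0$, this bound is asymptotically attained by one pair, with $t=\sqrt{3\lambda}$ and $\eta$ maximising $|\psi'''|$. For $\lambda\to\infty$, use the pair $(-L,2L)$ and then let $L\to\infty$. Here $b(-L,2L)\to\infty$ while $L^2\psi''(-L)\to0$. Since $\Psi\le1$, the limit is one.

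**Step 5: Proof of part 1.** For a set $S$ of bounded size and a vector $t_S$, define
$$q_S=\tfrac12\sum_{i\in S}(\lambda^{-1}+w_i)t_i^2,\qquad\varrho_S=\sum_{i\in S}\big(b(\hat\eta_i,t_i)-\tfrac12w_it_i^2\big).$$
Then $e^{-q_S}|e^{-\varrho_S}-1|$ is the expression defining $\Psi(\lambda)$, evaluated at the list $(\hat\eta_i,t_i)_{i\in S}$.

Subject to $Z_Su=t_S$, the form $Q$ is minimised at $u_S=J^{-1}Z_S^\top\Gamma_{SS}^{-1}t_S$. By (8), uniformly over such $S$ and bounded $t_S$,
$$Q(u_S)=\tfrac12t_S^\top\Gamma_{SS}^{-1}t_S=q_S+o(1),\qquad\max_{i\notin S}|z_i^\top u_S|=O(\xi).\tag{10}$$

*Upper bound.* Fix $L,\beta>0$. If $\sqrt n|u|>L$, then (5) gives $|e^{-F}-e^{-Q}|\le e^{-cL^2}$. Otherwise put $t=Zu$, so that $|t|\le3L$. The set $S=\{i:|t_i|>\beta\}$ has at most $9L^2/\beta^2$ elements, and
$$|F-Q-\varrho_S|\le\sum_{i\notin S}|t_i|^3\le9\beta L^2.$$
Using $F\ge0$, and $Q\ge q_S-o(1)$ from (10), we get
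$$|e^{-F}-e^{-Q}|\le(e^{9\beta L^2}-1)+e^{-Q}|e^{-\varrho_S}-1|\le(e^{9\beta L^2}-1)+\Psi(\lambda)+o(1).$$
Let $n\to\infty$, then $\beta\to0$, then $L\to\infty$.

*Lower bound.* Fix a list $(\eta_j,t_j)_j$. By Step 3, there are distinct indices $i_j$ with $\hat\eta_{i_j}$ as close to $\eta_j$ as we wish. Let $S$ be the set of these indices, assign $t_j$ to $i_j$, and take $u=u_S$. By (4) and (10), $|Zu|^2\le CQ(u)=O(1)$ and $\sum_{i\notin S}|z_i^\top u|^3=O(\xi)$. Hence
$$|e^{-F(u)}-e^{-Q(u)}|=e^{-q_S}|e^{-\varrho_S}-1|+o(1).$$
The error is therefore asymptotically at least the value of this list at $\lambda$. By Step 4, finitely many lists approximate $\Psi(\lambda)$ uniformly, which proves part 1.

**Step 6: Proof of part 2.** Let $\Lambda=(AJ^{-1}A^\top)^{-1}$, so that $cnI\preceq\Lambda\preceq CnI$. For $x\in\mathbb R^k$ put
$$\tau=\sqrt n|x|,\qquad\tilde F(x)=\inf_{Au=x}F(u),\qquad\tilde Q(x)=\tfrac12x^\top\Lambda x.$$
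We must bound $|e^{-\tilde F}-e^{-\tilde Q}|$. By (5), both exponents are at least $c\min(\tau^2,n)$. So we may assume that $|x|$ is below a small constant.

The vector $u_0=J^{-1}A^\top\Lambda x$ satisfies $Au_0=x$, $Q(u_0)=\tilde Q(x)$ and $|u_0|\le C|x|\le1$. By (8), $\max_i|z_i^\top u_0|\le C\xi_k\tau$. Also $|Zu_0|\le C\tau$. Taylor's formula in (3) gives
$$|F(u_0)-Q(u_0)|\le C\xi_k\tau^3,\qquad|\nabla F(u_0)-Ju_0|\le3\sqrt n\Big(\sum_i(z_i^\top u_0)^4\Big)^{1/2}\le C\sqrt n\,\xi_k\tau^2.$$

Since $F(u_0)\le Cn|x|^2$ and $|x|$ is small, (5) lets us restrict the infimum to $|u|\le1$. There $F$ is $cn$-strongly convex by (4). Moreover, $Ju_0$ is orthogonal to $\ker A$. Therefore
$$F(u_0)\ge\tilde F(x)\ge F(u_0)-\frac{|\nabla F(u_0)-Ju_0|^2}{2cn}\ge F(u_0)-C\xi_k^2\tau^4.$$
As $\xi_k$ is bounded, we conclude that
$$|e^{-\tilde F}-e^{-\tilde Q}|\le C\xi_k(\tau^3+\tau^4)e^{-c\tau^2}\le C\xi_k.\qquad∎$$

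## References

1. N. M. Hieu, J. Houssineau, N. K. Chada, E. Delande. Decoupling epistemic and aleatoric uncertainties with possibility theory. AISTATS, PMLR 258:2899–2907, 2025.
2. J. Houssineau, N. K. Chada, E. Delande. Elements of asymptotic theory with outer probability measures. arXiv:1908.04331.
3. I. A. Ibragimov, R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
4. R. Martin, J. P. Williams. Asymptotic efficiency of inferential models and a possibilistic Bernstein–von Mises theorem. arXiv:2412.15243.
5. V. Spokoiny. Bernstein–von Mises theorem for growing parameter dimension. arXiv:1302.3430.
6. A. Katsevich. Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. *Information and Inference* 14, 2025. arXiv:2308.06899.
7. V. Spokoiny. Finite sample expansions and risk bounds in high-dimensional SLS models. arXiv:2404.14227.
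8. S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for non-convex losses. arXiv:1607.06534.
9. H. Chardon, M. Lerasle, J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
10. R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.* 23:535–561, 2010.
11. N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. *PNAS* 110, 2013.
12. P. Sur, E. J. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116, 2019. Theorem numbers refer to arXiv:1803.06964.
13. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
14. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
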